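\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers]{natbib}
\usepackage{times}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{assumption}[thm]{Assumption}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}

\newcommand{\bA}{\mathbf{A}}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\bE}{\mathbf{E}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bL}{\mathbf{L}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bT}{\mathbf{T}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bTh}{\boldsymbol{\Theta}}
\newcommand{\one}{\mathbf{1}}

\title{Message Passing with Adaptive Structure:\\ A Correction and a Short Convergence Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

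\begin{document}
\maketitle

\begin{abstract}
The message passing scheme with adaptive structure (ASMP) of Zhang, Lu, Huang, and Zhao updates node features and edge weights in turn. Their main theorem states that the iterates converge to a stationary point of a joint denoising objective, with an explicit rate. However, the theorem is false as printed: the feature update is not a gradient step, and both stationarity and the rate inequality fail on a path with three nodes. In this work, we correct the feature update and give a short proof of all conclusions of the theorem, under the same assumptions and for all the original step sizes. One identity for weighted averages replaces the matrix Lipschitz estimates, and one monotone quantity replaces the appeal to convergence theorems for nonsmooth optimization. The only result we import is the classical \L{}ojasiewicz inequality for analytic functions.
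\end{abstract}

\section{Introduction}

The layers of many graph neural networks can be read as iterations of an algorithm that denoises a signal on a graph \citep{ma}. \citet{asgnn} extended this reading to graphs whose edges are themselves unreliable. Their message passing scheme with adaptive structure (ASMP) denoises the features and the graph alternately. Their main result \citep[Theorem~4]{asgnn} asserts that ASMP converges to a first-order stationary point of the underlying objective, with an $O(1/K)$ bound on the squared step length.

Convergence proofs for nonconvex methods of this kind fall into two groups. The first treats analytic objectives by the \L{}ojasiewicz gradient inequality \citep{loj,absil,schneider}. The second treats nonsmooth objectives by subdifferential calculus and the Kurdyka--\L{}ojasiewicz (KL) property \citep{bdl,abs,palm,nikolova}. The argument in \citep{asgnn}, which is the only one we know for ASMP, belongs to the second group. It uses seven lemmas to compute a proximal map and two Lipschitz constants, and it then takes convergence from \citep{palm,nikolova}. Appendix~\ref{app:related} discusses this literature and what we borrow from it.

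That argument handles the random walk Laplacian as if it were symmetric, and the error affects the statement. \emph{The theorem is false for the printed iteration, so what we prove is the theorem for a corrected feature update.} The objective, the structure update, and the assumptions are unchanged, and no step size range or conclusion is weakened. Our contributions are as follows.
\begin{itemize}
\item We prove convergence of the whole sequence, stationarity of the limit, and the rate (Theorem~\ref{thm:main}). The proof consists of two lemmas and a monotonicity argument. It uses no subdifferentials, no nonsmooth KL theory, and no cited convergence theorem.
\item The shorter proof gives a better constant. In the bound on the structure step size, the factor $(1+N\sqrt N/c)N^2$ becomes $2N$, where $N$ is the number of nodes and $c$ bounds the degrees from below.
\item We disprove the printed statement on a three-node path (Proposition~\ref{prop:printed}). We also show that Theorem~\ref{thm:main} fails if only the gradient formula is repaired (Proposition~\ref{prop:damping}).
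\end{itemize}

\section{Preliminaries and Background}

Let $\mathcal S=[0,1]^{N\times N}$. The input consists of an adjacency matrix $\bA\in\mathcal S$ and a feature matrix $\bX\in\mathbb R^{N\times M}$. We write $\one$ for the all-one vector. For a matrix $\bS$ with positive degrees $d_i=\sum_j\bS_{ij}$, put
\[
\bD=\mathrm{Diag}(\bS\one),\qquad \bP=\bD^{-1}\bS,\qquad \bL=\bI-\bP .
\]
Thus $\bL$ is the random walk Laplacian. A superscript $(k)$ on these matrices means that they are formed from $\bS^{(k)}$. The Frobenius inner product and norm are $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$, also for pairs of matrices, and $\|\cdot\|_2$ is the spectral norm. The Euclidean projection $\Pi$ onto $\mathcal S$ applies $t\mapsto\min\{1,\max\{0,t\}\}$ to each entry.

\subsection{The ASMP Scheme}

For parameters $\lambda,\gamma,\mu_1,\mu_2\ge0$, the problem is to minimize
\begin{equation}\label{eq:p}
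p(\bH,\bS)=\|\bH-\bX\|^2+\lambda\,\mathrm{Tr}(\bH^\top\bL\bH)+\gamma\|\bS-\bA\|^2+\mu_1\sum_{i,j}|\bS_{ij}|+\mu_2\|\bS\|^2
\end{equation}
over $\bH\in\mathbb R^{N\times M}$ and $\bS\in\mathcal S$. The iteration printed in \citep{asgnn} starts at $(\bH^{(0)},\bS^{(0)})=(\bX,\bA)$ and reads
\begin{align}
\bH^{(k+1)}&=\bH^{(k)}-\eta_1\bigl(2(\bH^{(k)}-\bX)+2\lambda\bL^{(k)}\bH^{(k)}\bigr),\label{eq:oldH}\\
\bS^{(k+1)}&=\Pi\bigl(\bS^{(k)}-\eta_2(\bT^{(k)}+\mu_1\one\one^\top)\bigr).\label{eq:oldS}
\end{align}
Here $\bT^{(k)}$ is the value at $(\bH^{(k+1)},\bS^{(k)})$ of
\[
\bT=2\gamma(\bS-\bA)+2\mu_2\bS-\lambda\bD^{-1}\bH\bH^\top+\lambda\,\mathrm{diag}(\bP\bH\bH^\top\bD^{-1})\one^\top,
\]
where $\mathrm{diag}$ extracts the diagonal as a column. The step sizes allowed in \citep{asgnn} are
\begin{equation}\label{eq:oldsteps}
0<\eta_1<\frac1{1+2\lambda},\qquad 0<\eta_2<\frac1{\beta_0},\qquad
\beta_0=\gamma+\mu_2+\Bigl(1+\frac{N\sqrt N}{c}\Bigr)\frac{\lambda N^2B^2}{c^2},
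\end{equation}
with $B$ and $c$ as in Assumptions~\ref{as:B} and~\ref{as:c} below.

\subsection{The \L{}ojasiewicz Gradient Inequality}

We use the following classical fact \citep[p.~92]{loj}; see also \citep{absil}. If $F$ is real analytic near $u^*\in\mathbb R^n$, then there are $\theta\in(0,1)$ and $C_0>0$ such that
\begin{equation}\label{eq:loj}
|F(u)-F(u^*)|^{\theta}\le C_0\|\nabla F(u)\|\qquad\text{for all $u$ in a neighborhood of $u^*$.}
\end{equation}

\section{The Corrected Convergence Theorem}

In this section, we first remove the nonsmooth term from the objective. We then correct the feature update and state the theorem.

\subsection{A Smooth Form of the Objective}

On $\mathcal S$ we have $|\bS_{ij}|=\bS_{ij}$, so from now on we drop the absolute values in Eq.~\eqref{eq:p}. The constrained problem is the same, and $p$ is now a rational function with no poles where the degrees are positive. A feasible point $(\bH^*,\bS^*)$ is \emph{first-order stationary} if
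\begin{equation}\label{eq:stat}
\nabla_{\bH}p(\bH^*,\bS^*)=\mathbf 0\quad\text{and}\quad
\langle\nabla_{\bS}p(\bH^*,\bS^*),\bS-\bS^*\rangle\ge0\ \text{ for all }\bS\in\mathcal S .
\end{equation}
This agrees with the subdifferential definition, because the sum of $p$ and the indicator function of $\mathcal S$ has not changed. Moreover, $\bT+\mu_1\one\one^\top=\nabla_{\bS}p$ (Appendix~\ref{app:grad}), so Eq.~\eqref{eq:oldS} is a projected gradient step.

\subsection{ASMP with a Corrected Feature Update}

The asymmetry of $\bL$ matters in two places. First,
\begin{equation}\label{eq:gradH}
\nabla_{\bH}p=2(\bH-\bX)+\lambda(\bL+\bL^\top)\bH,
\end{equation}
whereas Eq.~\eqref{eq:oldH} has $2\bL$ in place of $\bL+\bL^\top$. Second, the range of $\eta_1$ in Eq.~\eqref{eq:oldsteps} is derived from the claim $\|\bL\|_2\le2$. This bound holds for the eigenvalues of $\bL$, but not for its norm. For a star with $n$ leaves and self-loops, one column of $\bL$ has $n$ entries equal to $-1/2$, so $\|\bL\|_2\ge\sqrt n/2$.

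We repair both points by using the true gradient and a damping factor:
\begin{equation}\label{eq:new}
\begin{cases}
\bH^{(k+1)}=\bH^{(k)}-\dfrac{\eta_1}{w_k}\nabla_{\bH}p(\bH^{(k)},\bS^{(k)}),\\[2mm]
\bS^{(k+1)}=\Pi\bigl(\bS^{(k)}-\eta_2\nabla_{\bS}p(\bH^{(k+1)},\bS^{(k)})\bigr),
\end{cases}
\end{equation}
where $(w_k)$ is any bounded sequence with $w_k\ge\max\{1,\|\bL^{(k)}\|_2/2\}$.

\begin{rem}[Special cases]
The rows of $\bP$ are probability vectors, so $\|\bL\|_2\le1+\|\bP\|\le1+\sqrt N$. Hence both of the following choices are allowed.

Case I: $w_k=\max\{1,\|\bL^{(k)}\|_2/2\}$. There is no damping when the bound $\|\bL^{(k)}\|_2\le2$ used in \citep{asgnn} holds. If $\bL^{(k)}$ is symmetric, the step is exactly the printed one.

Case II: $w_k=(1+\sqrt N)/2$. This is the ordinary alternating proximal gradient method with constant step sizes.
\end{rem}

We keep the two assumptions of \citep{asgnn}. Since convergence concerns the infinite sequence, they are understood to hold at every iteration.

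\begin{assumption}\label{as:B}
Every row of every $\bH^{(k)}$ has Euclidean norm at most $B$.
\end{assumption}

\begin{assumption}\label{as:c}
Every degree of every $\bS^{(k)}$ is at least $c>0$.
\end{assumption}

\begin{thm}\label{thm:main}
Let $(\bH^{(k)},\bS^{(k)})$ be generated by Eq.~\eqref{eq:new} from $(\bX,\bA)$, and let Assumptions~\ref{as:B} and~\ref{as:c} hold. Suppose that
\[
0<\eta_1<\frac1{1+2\lambda},\qquad 0<\eta_2<\frac1\beta,\qquad\text{where }\ \beta=\gamma+\mu_2+\frac{2\lambda NB^2}{c^2},
\]
and put $\rho=\min\{1/\eta_1-1-2\lambda,\ 1/\eta_2-\beta\}>0$. Then the sequence converges to a first-order stationary point $(\bH^*,\bS^*)$ of Problem~\eqref{eq:p}. For all $n\ge0$ and $K\ge1$,
\begin{equation}\label{eq:rate}
\min_{n\le k<n+K}\Bigl\{\|\bH^{(k+1)}-\bH^{(k)}\|^2+\|\bS^{(k+1)}-\bS^{(k)}\|^2\Bigr\}
\le\frac{p(\bH^{(0)},\bS^{(0)})-p(\bH^*,\bS^*)}{\rho K}.
\end{equation}
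\end{thm}

\begin{proof}
See Appendix~\ref{app:proof}.
\end{proof}

Since $c\le N$, we have $\beta\le\beta_0$. Thus every pair of step sizes in Eq.~\eqref{eq:oldsteps} is covered, and $\rho$ is at least the constant $\min\{1/\eta_1-1-2\lambda,\ 1/\eta_2-\beta_0\}$ of \citep{asgnn}. The rate stated there has $\inf_{k\ge K}$ on the left, and it follows from Eq.~\eqref{eq:rate} with $n=K$. The proof also applies to $\lambda<0$ if $|\lambda|$ is used in the step size bounds and in $\rho$.

\section{Counterexamples}

In this section, we test the two parts of the correction in turn. Neither example is needed for the proof of Theorem~\ref{thm:main}.

\subsection{Failure of the Printed Update}

The first example is an undirected, unweighted path with self-loops, so it lies within the setting of \citep{asgnn}.

\begin{prop}\label{prop:printed}
Let
\[
\bA=\begin{pmatrix}1&1&0\\1&1&1\\0&1&1\end{pmatrix},\quad
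\bX=\begin{pmatrix}29\\42\\29\end{pmatrix},\quad
\lambda=1,\quad\mu_1=\mu_2=0,\quad\eta_1=\frac14,\quad\eta_2=\frac1{2\gamma}.
\]
For all sufficiently large $\gamma$, the printed iteration \eqref{eq:oldH}--\eqref{eq:oldS} satisfies Assumptions~\ref{as:B} and~\ref{as:c} and Eq.~\eqref{eq:oldsteps}, with $B=42$ and $c=1$. Yet none of its cluster points is stationary, and at each of them the right side of Eq.~\eqref{eq:rate} is negative.
\end{prop}

\begin{proof}
Take $\gamma\ge10^5$. Then $\beta_0=\gamma+9(1+3\sqrt3)\,42^2<2\gamma$, so Eq.~\eqref{eq:oldsteps} holds. By Eq.~\eqref{eq:gradS}, the updates are
\[
\bH^{(k+1)}=\tfrac12\bigl(\bP^{(k)}\bH^{(k)}+\bX\bigr),\qquad
\bS^{(k+1)}=\Pi\Bigl(\bA+\Bigl[\frac{g_{ij}-m_i}{2\gamma d_i}\Bigr]_{i,j}\Bigr),
\]
with $g_{ij}$ and $m_i$ as in Appendix~\ref{app:grad}. The first update takes convex combinations, so all features stay in $[29,42]$ and $|g_{ij}-m_i|\le2B^2$. If $\bS^{(k)}$ has degrees at least $1$, then every entry of $\bS^{(k+1)}-\bA$ has absolute value at most $B^2/\gamma$. Hence $\bS^{(k+1)}$ has degrees at least $2-3B^2/\gamma\ge1$. By induction both assumptions hold, and $\bS^{(k)}=\bA+O(1/\gamma)$ uniformly in $k$.

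The vector $\bar\bH=(32,38,32)^\top$ satisfies $\bar\bH=\frac12(\bP^{(0)}\bar\bH+\bX)$. Subtracting this from the first update gives, in the maximum norm,
\[
\|\bH^{(k+1)}-\bar\bH\|_\infty\le\tfrac12\|\bH^{(k)}-\bar\bH\|_\infty+O(1/\gamma).
\]
So every cluster point $(\bH^*,\bS^*)$ equals $(\bar\bH,\bA)+O(1/\gamma)$. In particular, $\gamma\|\bS^*-\bA\|^2=O(1/\gamma)$. Using $\bL^{(0)}\bar\bH=\bX-\bar\bH=(-3,4,-3)^\top$ and $\bL\one=\mathbf 0$, we obtain
\begin{align*}
\one^\top\nabla_{\bH}p(\bH^*,\bS^*)&=4-2+O(1/\gamma)=2+O(1/\gamma),\\
p(\bH^*,\bS^*)&=34-40+O(1/\gamma)=-6+O(1/\gamma).
\end{align*}
On the other hand, $\bL^{(0)}\bX=(-\frac{13}2,\frac{26}3,-\frac{13}2)^\top$ gives $p(\bX,\bA)=-13$. Both claims follow for large $\gamma$.
\end{proof}

\subsection{Failure of the Undamped Update}

The second example is a directed star, which Theorem~\ref{thm:main} allows. Let $\mathbf e_1$ be the first coordinate vector.

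\begin{prop}\label{prop:damping}
Let $N=16$, $\bA=\one\mathbf e_1^\top$, $\bX=2\cdot\one$, $\lambda=2/5$, $\mu_1=\mu_2=0$, and $\eta_1=1/2<1/(1+2\lambda)$. For any $\gamma\ge0$ and $\eta_2>0$, the iteration \eqref{eq:new} with $w_k$ replaced by $1$ satisfies Assumptions~\ref{as:B} and~\ref{as:c} but does not converge.
\end{prop}

\begin{proof}
Write $h_i$ for the entries of $\bH$. At $\bS=\bA$, Eq.~\eqref{eq:gradS} gives $\partial p/\partial\bS_{ij}=\lambda h_i(h_1-h_j)$. So the structure update fixes $\bA$ as long as $0\le h_j\le h_1$ for all $j$. During this time the feature update is $\bH\mapsto\bX-\frac15(\bL+\bL^\top)\bH$.

The vectors $\mathbf u=\one+4\mathbf e_1$ and $\mathbf v=\one-4\mathbf e_1$ are eigenvectors of $\bL+\bL^\top$ with eigenvalues $-3$ and $5$, and $\bX=\mathbf u+\mathbf v$. Hence $\bH^{(k)}=a_k\mathbf u+b_k\mathbf v$, where
\[
a_0=b_0=1,\qquad a_{k+1}=1+\tfrac35a_k,\qquad b_{k+1}=1-b_k .
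\]
Thus $1\le a_k<5/2$, while $b_k$ alternates between $1$ and $0$. For $j\ne1$ we get $0\le h_j=a_k+b_k\le5a_k-3b_k=h_1$, so this description is valid for all $k$. The assumptions hold with $B=25/2$ and $c=1$.
\end{proof}

\section{Conclusion}

The convergence theorem for ASMP fails as printed. Once the feature update accounts for the asymmetry of the random walk Laplacian, all of its conclusions hold, for a wider range of structure step sizes and with a short proof. We have not decided whether the printed iteration always has a limit. By Proposition~\ref{prop:printed}, it cannot in general be expected to find a stationary point.

\appendix

\section{Related Work on Convergence of Descent Methods}\label{app:related}

The closest work is \citep{asgnn}, which is the source of the objective, the structure update, the assumptions, and the form of the theorem. None of its lemmas is used here.

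Our use of Eq.~\eqref{eq:loj} to trap a descent sequence near one cluster point follows \citet{absil}. The concavity estimate that compares consecutive step lengths comes from \citep{ab,abs} and is also used in \citep{palm}. The quantity $V_k$ in Appendix~\ref{app:proof} is a compact form of that argument, in which one inequality does the work of both the trapping induction and the summation.

The idea of handling a constraint by composing with an analytic parametrization appears in \citet[Proposition~2.2]{schneider}. Related quadratic substitutions are used to study KL inequalities in \citep{ouyang,chenso}. We apply the idea with the familiar parametrization $\sin^2$ of $[0,1]$, whose derivative vanishes on every entry that the projection clips.

A proof through the general theorems of \citep{abs,palm} would still need a descent estimate with explicit constants. It would also need a subgradient estimate and the nonsmooth KL inequality \citep{bdl}, which generalizes Eq.~\eqref{eq:loj}. Here the descent estimate comes from the identity \eqref{eq:identity}. The rate and the stationarity of cluster points then follow directly, and Eq.~\eqref{eq:loj} serves only to show that there is a single cluster point.

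\section{Derivation of the Structure Gradient}\label{app:grad}

Let $g_{ij}=[\bH\bH^\top]_{ij}$, and consider the weighted averages
\[
m_i=\frac1{d_i}\sum_j\bS_{ij}g_{ij}=[\bP\bH\bH^\top]_{ii}.
\]
Then $\mathrm{Tr}(\bH^\top\bL\bH)=\|\bH\|^2-\sum_im_i$. Each $m_i$ involves only row $i$ of $\bS$, and $\partial m_i/\partial\bS_{ij}=(g_{ij}-m_i)/d_i$. Therefore
\begin{equation}\label{eq:gradS}
\frac{\partial p}{\partial\bS_{ij}}=2\gamma(\bS_{ij}-\bA_{ij})+2\mu_2\bS_{ij}+\mu_1-\lambda\,\frac{g_{ij}-m_i}{d_i}=\bT_{ij}+\mu_1 .
\end{equation}

\section{Proof of Theorem~\ref{thm:main} (Convergence of the Corrected Scheme)}\label{app:proof}

Write $z_k=(\bH^{(k)},\bS^{(k)})$ and $\delta_k=\|z_{k+1}-z_k\|$. We first show that the objective decreases, which yields the rate and stationarity. We then show that the whole sequence converges.

\begin{lem}\label{lem:descent}
For every $k\ge0$, we have $p(z_k)-p(z_{k+1})\ge\rho\,\delta_k^2$.
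\end{lem}

\begin{proof}
\emph{Feature step.} Let $\bE=\bH^{(k+1)}-\bH^{(k)}$. Since $p$ is quadratic in $\bH$, this step changes $p$ by exactly
\[
-\frac{w_k}{\eta_1}\|\bE\|^2+\|\bE\|^2+\lambda\langle\bE,\bL^{(k)}\bE\rangle
\le-w_k\Bigl(\frac1{\eta_1}-1-2\lambda\Bigr)\|\bE\|^2\le-\rho\|\bE\|^2 .
\]

\emph{Structure step.} Now fix $\bH=\bH^{(k+1)}$ and let $\bE=\bS'-\bS$, where $\bS=\bS^{(k)}$ and $\bS'=\bS^{(k+1)}$. We use the notation of Appendix~\ref{app:grad}, with primes for values at $\bS'$. The linear part of $m_i'-m_i$ is $\ell_i=\sum_j\bE_{ij}(g_{ij}-m_i)/d_i$. Since $\sum_j\bS_{ij}(g_{ij}-m_i)=0$, we have the identity
\begin{equation}\label{eq:identity}
d_i'(m_i'-m_i)=\sum_j\bS'_{ij}(g_{ij}-m_i)=d_i\ell_i .
\end{equation}
The assumptions give $|g_{ij}|\le B^2$, hence $|m_i|\le B^2$, and $d_i,d_i'\ge c$. Therefore
\[
|m_i'-m_i-\ell_i|=\frac{|d_i-d_i'|}{d_i'}\,|\ell_i|
\le\frac{2B^2}{c^2}\Bigl(\sum_j|\bE_{ij}|\Bigr)^2\le\frac{2NB^2}{c^2}\sum_j\bE_{ij}^2 .
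\]
Apart from $-\lambda\sum_im_i$, the function $p$ is quadratic in $\bS$ with leading term $(\gamma+\mu_2)\|\bS\|^2$. So the step changes $p$ by at most $\langle\nabla_{\bS}p(\bH,\bS),\bE\rangle+\beta\|\bE\|^2$. Since $\bS\in\mathcal S$, the projection satisfies
\[
\langle\bS-\eta_2\nabla_{\bS}p(\bH,\bS)-\bS',\ \bS-\bS'\rangle\le0,
\quad\text{that is,}\quad
\langle\nabla_{\bS}p(\bH,\bS),\bE\rangle\le-\|\bE\|^2/\eta_2 .
\]
The change is thus at most $-\rho\|\bE\|^2$. Adding the two steps proves the lemma.
\end{proof}

\noindent\textbf{Rate and stationarity.}
The iterates lie in the compact convex set
\[
\Omega=\{\bH:\text{all rows have norm at most }B\}\times\{\bS\in\mathcal S:\text{all degrees are at least }c\},
\]
near which $p$ is analytic. Fix a cluster point $z^*=(\bH^*,\bS^*)$ and put $e_k=p(z_k)-p(z^*)$. By Lemma~\ref{lem:descent}, $e_k$ decreases to $0$ and $\rho\sum_k\delta_k^2\le e_0$. Among any $K$ of the numbers $\delta_k^2$, the smallest is therefore at most $e_0/(\rho K)$. This is Eq.~\eqref{eq:rate}.

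Since $\delta_k\to0$ and $(w_k)$ is bounded, we may pass to the limit in Eq.~\eqref{eq:new} along a subsequence tending to $z^*$. We get $\nabla_{\bH}p(z^*)=\mathbf 0$ and $\bS^*=\Pi(\bS^*-\eta_2\nabla_{\bS}p(z^*))$, which is Eq.~\eqref{eq:stat}. It remains to prove that $z_k\to z^*$.

\begin{lem}\label{lem:gap}
There are $r,C>0$ and $\theta\in(0,1)$ such that $e_k^\theta\le C\delta_{k-1}$ whenever $k\ge1$ and $\|z_k-z^*\|<r$.
\end{lem}

\begin{proof}
With all functions applied entrywise, define
\[
F(\bH,\bTh)=p(\bH,\sin^2\bTh),\qquad u_k=\bigl(\bH^{(k)},\arcsin\sqrt{\bS^{(k)}}\bigr),\qquad u^*=\bigl(\bH^*,\arcsin\sqrt{\bS^*}\bigr).
\]
Then $F$ is analytic near $u^*$, and $F(u_k)-F(u^*)=e_k$. Let $\Lambda$ be a Lipschitz constant of $\nabla p$ on $\Omega$, which exists because $\Omega$ is compact and convex. Both $z_{k-1}$ and $(\bH^{(k)},\bS^{(k-1)})$ lie in $\Omega$, within distance $\delta_{k-1}$ of $z_k$. The feature update therefore gives
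\[
\|\nabla_{\bH}F(u_k)\|=\|\nabla_{\bH}p(z_k)\|\le(w_{k-1}/\eta_1+\Lambda)\,\delta_{k-1}.
\]
Next, $\partial F/\partial\bTh_{ij}=\sin(2\bTh_{ij})\,\partial p/\partial\bS_{ij}$ vanishes at $u_k$ if $\bS^{(k)}_{ij}\in\{0,1\}$. Any other entry was not clipped, so for it
\[
\frac{\partial p}{\partial\bS_{ij}}(\bH^{(k)},\bS^{(k-1)})=\frac{\bS^{(k-1)}_{ij}-\bS^{(k)}_{ij}}{\eta_2}.
\]
Hence $\|\nabla_{\bTh}F(u_k)\|\le(1/\eta_2+\Lambda)\,\delta_{k-1}$. Finally, $t\mapsto\arcsin\sqrt t$ is continuous on $[0,1]$. For small $r$, the condition $\|z_k-z^*\|<r$ thus places $u_k$ in the neighborhood where Eq.~\eqref{eq:loj} holds, and the lemma follows.
\end{proof}

\noindent\textbf{Convergence.}
If some $\delta_k$ is zero, then $z_k$ is a fixed point of Eq.~\eqref{eq:new} for every damping factor, and the sequence is constant from then on. Otherwise all $\delta_k$ are positive, and so are all $e_k$ by Lemma~\ref{lem:descent}. For $k\ge1$, put
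\[
V_k=\|z_k-z^*\|+\delta_{k-1}+a\,e_k^{1-\theta},\qquad a=\frac{C}{\rho(1-\theta)} .
\]
Suppose that $V_k<r$. Concavity of $t\mapsto t^{1-\theta}$ and the two lemmas give
\[
a\bigl(e_k^{1-\theta}-e_{k+1}^{1-\theta}\bigr)\ge\frac C\rho\cdot\frac{e_k-e_{k+1}}{e_k^\theta}
\ge\frac{\delta_k^2}{\delta_{k-1}}\ge2\delta_k-\delta_{k-1}.
\]
Together with the triangle inequality, this yields
\[
V_{k+1}-V_k\le\delta_k+(\delta_k-\delta_{k-1})-(2\delta_k-\delta_{k-1})=0 .
\]
So once $V_k$ is below $r$, it never increases again. But $V_k\to0$ along any subsequence on which $z_k\to z^*$. Hence $V_k\to0$ along the whole sequence, and $z_k\to z^*$. This proves Theorem~\ref{thm:main}. \qed

\end{document}
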